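# Conditional Quadratic Lower Bounds for Separating Lifted Unbounded Flow Cover Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Klabjan and Nemhauser separate the lifted unbounded flow cover inequalities of the single node model with $n$ integer variable upper bounds in time $O(n^2)$. We show that this exponent is optimal unless the strong exponential time hypothesis fails. For every $\epsilon>0$ there is then a $C$ such that no $O(n^{2-\epsilon})$ algorithm decides whether one of these inequalities is violated, even for data bounded by $n^C$. Under the hitting set conjecture we obtain the same bound for two easier tasks. One is to detect an inequality that is violated by almost the largest possible amount. The other is to return any violated valid inequality whenever a lifted unbounded flow cover inequality is violated. In contrast, the unlifted inequalities can be separated in time $O(n\log n)$. We end with an application to the choice of divisor in mixed integer rounding.

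## 1 Introduction

Flow cover inequalities are separated many times in a branch-and-cut algorithm, so the exponent in the running time of their separation matters. Klabjan and Nemhauser (2002) extend these inequalities to arcs on which several units of capacity can be installed. We consider their model without bounds on the number of units,

$$S=\Big\{(y,x)\in\mathbb R^{2n}_+:\ \sum_{p\in N}y_p\le b,\ \ y_p\le a_px_p\text{ for } p\in N,\ \ x\text{ integer}\Big\},$$

where $N=\{1,\dots,n\}$ and the data are integers with $1\le a_p\le b$. Let $P=\operatorname{conv}(S)$ and let $P_{LP}$ be the linear relaxation.

Their cuts for this set are the lifted unbounded flow cover inequalities. Their separation routine tries each arc as the largest arc of the cover and then lifts the other arcs, which takes time $O(n^2)$. They note that this may be too slow, and they save time by skipping arcs that are zero in the LP solution. We ask how much more can be saved.

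Our lower bounds are reductions from two problems. In both, the input consists of two lists $A,B$ of $m$ vectors in $\{0,1\}^d$, where $d\le c\log_2m$.

- The *orthogonal vectors problem* asks whether some $w\in A$ is orthogonal to some $w'\in B$.
- The *hitting set problem* asks whether some $w\in A$ is orthogonal to no $w'\in B$.

The conjecture named after each problem says that there is no $\epsilon>0$ for which the problem can be solved in time $O(m^{2-\epsilon})$ for every $c$. The orthogonal vectors conjecture follows from the strong exponential time hypothesis, Williams (2005). The hitting set conjecture is due to Abboud, Vassilevska Williams and Wang (2016).

Under the orthogonal vectors conjecture we show that the exponent 2 cannot be lowered, and that skipping zero arcs already gives the best exponent for sparse points (Theorem 1). Under the hitting set conjecture we rule out two natural remedies. The first is to look only for deeply violated inequalities (Theorem 2). The second is to separate a larger class of valid inequalities (Theorem 3), an approach that Letchford (2000) used successfully for comb inequalities. All three bounds hold for data of size at most $n^C$, where $C$ depends on the saving in the exponent that is to be excluded. Time spent on preprocessing the capacities is counted.

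Flow covers go back to Padberg, Van Roy and Wolsey (1985), and their sequence independent lifting to Gu, Nemhauser and Savelsbergh (1999). The simple lifted inequalities below also follow from Atamtürk (2002). Earlier hardness results for related cuts are NP-hardness results, see Klabjan, Nemhauser and Tovey (1998) for covers, Caprara and Letchford (2003) for split cuts, and Klabjan and Nemhauser (2002) for flow covers with finite bounds. They say nothing about a class that is separable in polynomial time, and we know of no earlier superlinear lower bound for the class studied here.

To keep the data polynomially bounded we need a dimension reduction for orthogonal vectors. Williams (2018) and Chen (2020) give such reductions by Chinese remaindering. To our recollection, Saha, Xu and Ye (2026) sharpen them by using class field towers, as we do. We claim no novelty for this step, and we prove it because we need control of the size of the numbers. Our contribution is the passage to flow covers.

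Section 2 gives the cases in which separation is fast. Section 3 turns the two problems above into questions about quadratic polynomials, and Section 4 encodes polynomials as capacities. The lower bounds are proved in Section 5 and extended in Section 6.

### Basic Properties

We call a capacity $\delta=a_i$ a *seed* if it does not divide $b$. For a seed let $k=\lceil b/\delta\rceil$, $\lambda=k\delta-b$, $r=\delta-\lambda$ and $\rho=r/\delta$. Thus $\rho$ is the fractional part $\{b/\delta\}$.

An *unbounded flow cover* with seed $\delta$ is a set $C_I$ of arcs whose capacities lie in $(r,\delta]$ and include $\delta$. A *lifted inequality* is any valid inequality for $P$ of the form

$$\sum_{p\in C_I}(y_p-rx_p)+\sum_{p\notin C_I}(\alpha_py_p-\beta_px_p)\le(k-1)\lambda. \tag{1}$$

It is *unlifted* if all $\alpha_p$ and $\beta_p$ are zero. Let

$$f(t)=\lambda\lfloor t/\delta\rfloor+\big((t\bmod\delta)-r\big)^+,$$

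so that $f(b)=(k-1)\lambda$. Theorem 4 of Klabjan and Nemhauser (2002) states that the *simple lifted inequality*

$$\sum_{p\in T}\big(y_p-(a_p-f(a_p))x_p\big)\le f(b) \tag{2}$$

is valid for every $T\subseteq N$ that contains an arc of capacity $\delta$.

A point is *saturated* if $y_p=a_px_p$ for all $p$. We identify a saturated point with its vector $x$. At such points the method of lifting is immaterial.

**Lemma 1.** *A saturated point $x\ge0$ violates some lifted inequality with seed $\delta$ if and only if it violates (2) with $T=N$, that is, if and only if $\sum_pf(a_p)x_p>f(b)$.*

*Proof.* For $p\in C_I$ we have $a_p-r=f(a_p)$. It therefore suffices to show that validity of (1) implies $\alpha_pa_p-\beta_p\le f(a_p)$ for $p\notin C_I$.

Write $a_p=j\delta+t$ with $0\le t<\delta$. Put $x_p=1$ and $y_p=a_p$. On an arc of $C_I$ with capacity $\delta$, install $k-1-j$ units and send the flow
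$$\min\{(k-1-j)\delta,\ b-a_p\}=(k-1-j)\delta-(t-r)^+.$$
This is a point of $S$, and substituting it in (1) gives $\alpha_pa_p-\beta_p\le j\lambda+(t-r)^+=f(a_p)$. □

Statements 1, 3 and 4 of Theorem 8 of Klabjan and Nemhauser (2002) supply a pair with $\alpha_pa_p-\beta_p=f(a_p)$ whenever $a_p>r$, and $f(a_p)=0$ otherwise. Hence their lifted inequalities cut off the same saturated points as (2), and our lower bounds apply to either family.

Define the periodic function

$$\psi(t)=\min\Big\{\{t\},\ \frac{\rho}{1-\rho}\,(1-\{t\})\Big\}.$$

Checking the cases $\{t/\delta\}\le\rho$ and $\{t/\delta\}>\rho$ gives $f(t)=\lambda t/\delta-\lambda\psi(t/\delta)$. Therefore

$$\sum_pf(a_p)x_p-f(b)=\lambda\Big(\rho-\sum_p\psi(a_p/\delta)x_p\Big)\qquad\text{whenever } ax=b. \tag{3}$$

On $P_{LP}$ the term of arc $p$ in (2) is at most $f(a_p)y_p/a_p\le\lambda y_p/\delta$. So no point of $P_{LP}$ violates (2) by more than $\lambda\rho$. We define the *depth* of (2) at a point as its violation divided by $\lambda\rho$.

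An input is *$C$-bounded* if $b\le n^C$ and the point to be separated is a saturated point of $P_{LP}$ whose coordinates have a common denominator at most $n^C$. Lower bounds refer to a random access machine with words of logarithmic length. Our reductions are deterministic. They also exclude bounded error randomized algorithms if the conjectures are assumed for such algorithms.

**Example.** Let $b=62$ and $a=(5,10,15)$. With $T=N$ the three seeds give

$$\begin{aligned}
y_1+y_2+y_3&\le36+2x_1+4x_2+6x_3,\\
y_1+y_2+y_3&\le48+2x_1+2x_2+4x_3,\\
y_1+y_2+y_3&\le52+2x_1+2x_2+2x_3.
\end{aligned}$$

The saturated point $x=(0,16/5,2)$ satisfies the last two inequalities. It violates the first by $6/5$, which is depth 1. The only useful seed thus belongs to an arc that carries no flow. □

## 2 Cases with Fast Separation

The next result shows what a hard instance must look like. Lifting has to matter, and the capacities have to differ widely. Let $a_{\min}$ and $a_{\max}$ be the smallest and largest capacity.

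**Proposition 1.** *Let $(y,x)\in P_{LP}$ have $s\ge1$ arcs with $x_p>0$. A most violated unlifted inequality can be found with $O(n\log n)$ arithmetic operations. A most violated inequality (2) can be found with*

$$O\Big(\min\Big\{ns,\ \ n\,\frac{a_{\max}}{a_{\min}}\log n,\ \ (n+a_{\max}\log n)\log n\Big\}\Big)$$

*operations.*

*Proof.* For the seed $\delta=a_i$, the best set $T$ containing $i$ consists of $i$ and all arcs whose term in (2) is positive. So it suffices to compute the sum of the positive terms for each seed. Direct evaluation takes $O(ns)$ operations.

Now let $x_p>0$. If $a_p\in(j\delta,j\delta+r]$, the term of $p$ is $y_p-a_px_p+j\lambda x_p$, which is positive exactly when $a_p-y_p/x_p<j\lambda$. If $a_p\in(j\delta+r,(j+1)\delta]$, the term is $y_p-(j+1)rx_p$, which is positive exactly when $y_p/x_p>(j+1)r$.

Each such interval is therefore handled by a constant number of weighted orthogonal range sums over the planar points $(a_p,a_p-y_p/x_p)$ or $(a_p,y_p/x_p)$. A layered range tree answers each query in $O(\log n)$ operations after $O(n\log n)$ preprocessing.

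An unlifted inequality uses only the interval $(r,\delta]$. Inequality (2) uses at most $2\lceil a_{\max}/\delta\rceil$ intervals. The sum of these numbers over the distinct seeds is both $O(na_{\max}/a_{\min})$ and $O(n+a_{\max}\log n)$. □

## 3 From Binary Vectors to Quadratic Polynomials

Consider tuples $(w^1,\dots,w^\ell;w'^1,\dots,w'^\ell)$ of vectors in $\{0,1\}^\kappa$. A tuple is *orthogonal* if $w^t\cdot w'^t=0$ for every $t$. Its *value* under a map $\phi:\{0,1\}^\kappa\to\mathbb Z$ is $\sum_t\phi(w^t)\phi(w'^t)$. We call $\phi$ a *$(\kappa,\ell)$-code* if no orthogonal tuple has the same value as a nonorthogonal one.

We use two published results.

1. There is a constant $\Delta$ such that, for every power of two $\kappa\ge2$, some totally real number field of degree $\kappa$ has discriminant at most $\Delta^\kappa$ and has the prime 2 completely split. This follows from the theorem of Golod and Shafarevich (1964) in its form with prescribed splitting, see Tsfasman and Vlăduţ (2002). The fields lie in the unramified 2-tower, split above 2, of $\mathbb Q(\sqrt{p_1\cdots p_t})$, where the $p_i$ are sufficiently many distinct primes congruent to 1 modulo 8.

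2. The covering radius of a lattice in $\mathbb R^\kappa$, multiplied by the length of a shortest nonzero vector of its dual, is at most $\kappa/2$, Banaszczyk (1993).

Guruswami (2003) uses towers of this kind to construct error-correcting codes, and Bayer-Fluckiger (2006) applies the second result to rings of integers.

**Lemma 2.** *There is an absolute integer constant $c_1$ such that for all $\kappa\ge1$ and $\ell\ge2$ there is a $(\kappa,\ell)$-code with $|\phi|\le\ell^{c_1\kappa}$.*

*Proof.* By padding with zeros we may assume that $\kappa\ge2$ is a power of two. Let $\mathcal O$ be the ring of integers of the field in the first result. Its real embeddings $\sigma_1,\dots,\sigma_\kappa$ make $\mathcal O$ a lattice in $\mathbb R^\kappa$.

The dual lattice is the inverse different, whose nonzero elements have field norm at least $\Delta^{-\kappa}$ in absolute value. By the arithmetic-geometric mean inequality they have length at least $\sqrt\kappa/\Delta$. So the covering radius of $\mathcal O$ is at most $\Delta\sqrt\kappa/2$.

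Choose $j$ with $\ell<2^j\le2\ell$. Since 2 splits completely, the ring $\mathcal O/2^j\mathcal O$ is isomorphic to $(\mathbb Z/2^j\mathbb Z)^\kappa$. Put $R=\ell\Delta$. By the covering radius bound, the residue class corresponding to $w\in\{0,1\}^\kappa$ contains an element $\xi_w$ of length at most $R\sqrt\kappa$.

To a tuple we associate $\zeta=\sum_t\xi_{w^t}\xi_{w'^t}$. Its residue is the sum of the componentwise products of $w^t$ and $w'^t$. Since $\ell<2^j$, this residue is zero exactly when the tuple is orthogonal.

Let $\zeta$ come from an orthogonal tuple and $\zeta'$ from a nonorthogonal one. Then $\zeta-\zeta'$ is a nonzero algebraic integer, so $\prod_i|\sigma_i(\zeta-\zeta')|\ge1$. By the Cauchy–Schwarz inequality, $\sum_i|\sigma_i(\zeta-\zeta')|\le2\ell R^2\kappa$. The product of the factors with $i\ge2$ is therefore at most $(4\ell R^2)^\kappa$, and

$$|\sigma_1(\zeta)-\sigma_1(\zeta')|\ge(4\ell R^2)^{-\kappa}.$$

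Let $\Lambda=7\ell R\sqrt\kappa\,(4\ell R^2)^\kappa$ and $\phi(w)=\lfloor\Lambda\sigma_1(\xi_w)\rfloor$. The value of a tuple is within $3\ell\Lambda R\sqrt\kappa$ of $\Lambda^2\sigma_1(\zeta)$, whereas $\Lambda^2|\sigma_1(\zeta)-\sigma_1(\zeta')|\ge7\ell\Lambda R\sqrt\kappa$. Hence $\phi$ is a code. Finally, $|\phi|\le\Lambda R\sqrt\kappa+1\le\ell^{c_1\kappa}$ for a suitable absolute $c_1$. □

For a polynomial $z$, let $\|z\|$ be the sum of the absolute values of its coefficients.

**Proposition 2.** *For all $c\ge1$ and $0<\eta\le1/4$ there is an $\ell\ge2$ with the following property for all large $m$. From lists $A,B$ of $m$ binary vectors of length at most $c\log_2m$, we can compute in time $m^{1+\eta+o(1)}$*

- *a point $\hat w\in\{1,\dots,m\}^\ell$ for each $w\in A$, and*
- *a list $\mathcal Q$ of at most $m^{1+\eta}$ polynomials in $X_1,\dots,X_\ell$,*

*such that $w$ is orthogonal to some vector of $B$ if and only if some $q\in\mathcal Q$ vanishes at $\hat w$. Each $q\in\mathcal Q$ is the square of an affine function with integer coefficients, satisfies $\|q\|\le m$, and has a positive coefficient of $X_1^2$.*

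*Proof.* The constant $\ell$ is chosen below. Let $\kappa=\lceil(c\log_2m)/\ell\rceil$, $\kappa_0=\lceil\frac12\log_2\kappa\rceil$ and $g=\lceil\kappa/\kappa_0\rceil$. Pad each vector $w$ with zeros and cut it into blocks $w^{t,j}\in\{0,1\}^{\kappa_0}$, where $t\le\ell$ and $j\le g$.

By Lemma 2 there is a $(\kappa_0,\ell)$-code $\phi$ bounded by $Y=\ell^{c_1\kappa_0}$. We find one by exhaustive search. There are $(2Y+1)^{2^{\kappa_0}}=2^{O(\sqrt\kappa\log\kappa)}=m^{o(1)}$ candidates. Each is tested by listing all $4^{\ell\kappa_0}$ tuples, a number that is polylogarithmic in $m$.

Let $\pi_1,\dots,\pi_g$ be the first $g$ primes above $2\ell Y^2$, and let $W$ be their product. Since $g\le4^{\kappa_0}$, each prime is at most $(2\ell Y^2+g)^2\le\ell^{c_2\kappa_0}$ for an absolute constant $c_2$. Thus $W\le\ell^{2c_2\kappa}$. Choose $\ell$ with $4c_2c(\log_2\ell)/\ell<\eta$. Then $\ell W^2\le m^\eta$ for large $m$.

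For $w$ in either list, define $\hat w_t\in\{1,\dots,W\}$ by $\hat w_t\equiv\phi(w^{t,j})\pmod{\pi_j}$ for all $j$. The tuple formed by the blocks of $w$ and $w'$ with second index $j$ has value at most $\ell Y^2<\pi_j/2$ in absolute value. This value is therefore the least absolute residue of $\hat w\cdot\hat w'$ modulo $\pi_j$.

Let $\Sigma$ be the set of integers in $[1,\ell W^2]$ whose least absolute residue modulo each $\pi_j$ is the value of an orthogonal tuple. Then $w\cdot w'=0$ if and only if $\hat w\cdot\hat w'\in\Sigma$. Take for $\mathcal Q$ the polynomials $(\hat w'\cdot X-\sigma)^2$ with $w'\in B$ and $\sigma\in\Sigma$. Their norms are at most $(\ell W+\ell W^2)^2\le4m^{2\eta}\le m$. □

From now on $U=\{\hat w:w\in A\}$. The orthogonal vectors problem asks whether some $u\in U$ is a zero of some $q\in\mathcal Q$. The hitting set problem asks whether some $u\in U$ is a zero of no $q\in\mathcal Q$.

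## 4 From Polynomials to Capacities

We now turn polynomials into capacities and points into seeds, in such a way that dividing a capacity by a seed evaluates the polynomial at the point. The device is the classical packing of coefficients into the digits of an integer.

Let $\mu_1,\dots,\mu_D$ be the monomials of degree at most two in $X_1,\dots,X_\ell$, with $\mu_1=1$ and $\mu_D=X_1^2$. All polynomials below have the form $z=\sum_tz^{(t)}\mu_t$ with integer coefficients. Let $H\ge Dm^2$ be an integer, so that $\sum_t\mu_t(u)\le H$ for $u\in U$. Define

$$M=36H^6,\qquad G=M^{D+1}-1,\qquad L=19G^2M^2,$$

$$E(z)=\sum_{t=1}^Dz^{(t)}M^t,\qquad\theta(u)=\sum_{t=1}^D\mu_t(u)M^{D-t},\qquad\delta(u)=\Big\lceil\frac{LG}{\theta(u)}\Big\rceil .$$

We have $M^{D-1}\le\theta(u)<G$, and so $\delta(u)\le LM^2$. If $\|z\|\le H$, then $|E(z)|<G$ and $|z(u)|\le H^2$.

A positive integer $t\le19LG^2$ *represents* $z$ if $\|z\|\le H$ and $t/L$ is an integer congruent to $E(z)$ modulo $G$.

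**Lemma 3.** *Let $u\in U$, and let $b$ represent a polynomial $z_0$ with $z_0(u)\ge1$. Let $N_0\subseteq N$ be such that $a_p$ represents a polynomial $z_p$ for each $p\in N_0$. Let $x\ge0$ satisfy $ax=b$ and $\sum_{p\in N_0}x_p\le H$, and suppose that $LG$ divides $a_p$ for every $p\notin N_0$ with $x_p>0$. Put*

$$\Gamma(u)=z_0(u)-\sum_{p\in N_0}\min\{z_p(u)^+,\ z_0(u)\}\,x_p .$$

*Then $\delta=\delta(u)$ does not divide $b$, and for this $\delta$*

$$|M\rho-z_0(u)|\le\frac1H,\qquad\Big|M\Big(\rho-\sum_{p\in N}\psi(a_p/\delta)x_p\Big)-\Gamma(u)\Big|\le\frac1H .$$

*Proof.* Write $\theta=\theta(u)$. Since $LG/\theta\ge L$, rounding this number up changes its reciprocal by at most $1/L^2$. Hence

$$\Big|\frac t\delta-\frac{t\theta}{LG}\Big|\le\frac t{L^2}\le\frac1{M^2}\qquad\text{for }0\le t\le19LG^2. \tag{4}$$

Let $\|z\|\le H$ and expand
$$E(z)\theta=\sum_{i,j}z^{(i)}\mu_j(u)M^{D+i-j}.$$
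The terms with $i=j$ sum to $z(u)M^D$. The terms with $i<j$ have exponent at most $D-1$. So do the terms with $i>j$ after we use $M^{D+1}\equiv1\pmod G$. Therefore $E(z)\theta\equiv z(u)M^D+e'\pmod G$ with $|e'|\le H^2M^{D-1}$.

Since $M^D/G=1/M+1/(MG)$, the number $E(z)\theta/G$ is within $3H^2/M^2$ of $z(u)/M$ modulo 1. Together with (4), this shows that if $t$ represents $z$, then

$$\frac t\delta\equiv\frac{z(u)+e}M\pmod1\qquad\text{with }|e|\le\frac{4H^2}M. \tag{5}$$

Applying (5) to $b$ gives $|M\rho-z_0(u)|\le4H^2/M$ and $0<\rho\le2H^2/M\le1/2$. This proves the first two claims.

For $|\tau|\le2H^2/M$, considering the cases $\tau<0$, $0\le\tau\le\rho$ and $\tau>\rho$ gives

$$\big|\psi(\tau)-\min\{\tau^+,\rho\}\big|\le\frac\rho{1-\rho}|\tau|\le\frac{8H^4}{M^2}.$$

With (5) it follows that, for $p\in N_0$, the number $M\psi(a_p/\delta)$ is within $12H^4/M$ of $\min\{z_p(u)^+,z_0(u)\}$.

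For $p\notin N_0$ with $x_p>0$, the number $a_p\theta/(LG)$ is an integer. Since $\rho\le1/2$, the function $\psi$ is at most the distance to the nearest integer. So (4) gives $\psi(a_p/\delta)\le a_p/L^2$, and these arcs contribute at most $b/L^2\le1/M^2$ to $\sum_p\psi(a_p/\delta)x_p$.

The total error in the last claim is at most $(4H^2+12H^5+1)/M\le1/H$. □

By (3), a saturated point as in the lemma violates the inequality with seed $\delta(u)$ and $T=N$ if $\Gamma(u)>1/H$, and it satisfies this inequality if $\Gamma(u)<-1/H$.

Every instance below contains $m$ *test arcs*. Their capacities are the numbers $\delta(u)$, $u\in U$, with repetitions if $|U|<m$, and they have $x_p=0$. In particular $n\ge m$. We always choose $H$ polynomial in $m$. Since $D$ is a constant, $M$, $G$ and $L$ are then polynomial in $m$. Each instance is thus $C$-bounded for a constant $C$ that depends only on $\ell$, and it can be written down in time $n^{1+o(1)}$.

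## 5 Lower Bounds

### 5.1 Lifted Unbounded Flow Cover Inequalities

Lemma 3 controls the seeds of the test arcs, but the other capacities can be seeds as well. We neutralize them with two additional arcs.

Let $z_1,\dots,z_J$ be polynomials of norm at most $m+1$, and let $0<\omega\le2$. Put $n=m+J+2$, $H=\max\{2n,Dm^2\}$ and $b=L(M+18G^2)$. Then $b$ represents the constant polynomial $z_0=1$. Besides the test arcs, the instance has the following arcs.

- For each $j$ there is an arc of capacity $L(E(z_j)+2G)$ with $x_p=\omega$. These arcs form $N_0$.
- There is a *ballast arc* of capacity $3LG$ with $x_p=3G$.
- There is a second ballast arc of capacity $2LG$, whose value is determined by $ax=b$.

The arcs in $N_0$ have total value at most $H$ and carry at most $3LGH\le3LG^2$ units of flow. The first ballast arc carries $9LG^2$ units. Hence the second ballast arc has $x_p\ge3G$, and Lemma 3 applies.

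**Lemma 4.** *In this instance the saturated point $x$ satisfies every lifted inequality whose seed is not the capacity of a test arc.*

*Proof.* Such a seed is $\delta=Lg$ for an integer $g$ with $G<g\le3G$. Since $g$ does not divide $G$, it does not divide both $2G$ and $3G$. So one ballast arc $p$ has $\{a_p/\delta\}\in[1/g,\,1-1/g]$, and hence $\psi(a_p/\delta)\ge\rho/g$. As $x_p\ge3G\ge g$, the right-hand side of (3) is nonpositive. Lemma 1 completes the proof. □

**Example (continued).** The arcs of capacities 10 and 15 behave like ballast arcs. Each of them makes the inequality of the other hold at $x=(0,16/5,2)$, while neither contributes to the sum on the right of (3) for the seed 5. □

**Theorem 1.** *Assume the orthogonal vectors conjecture, and let $0<\epsilon<\gamma\le1$. There is a $C$ such that no algorithm decides in time $O(n^{1+\gamma-\epsilon})$, for $C$-bounded inputs with at most $n^\gamma$ nonzero arcs, whether the point violates a lifted inequality.*

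*Proof.* Suppose that such an algorithm exists for every $C$. Given $c$, apply Proposition 2 with $\eta=\epsilon/4$. Split $\mathcal Q$ into $O(m^{1+\eta-\gamma})$ groups, each with at most $m^\gamma-2$ polynomials.

For a group $q_1,\dots,q_J$, build the instance above with $z_j=q_j$ and $\omega=2/(2J-1)$. It has $n\le2m$ arcs, of which $J+2\le n^\gamma$ are nonzero. Each $q_j(u)$ is a nonnegative integer, so

$$\Gamma(u)=1-\frac{2\,|\{j:q_j(u)\ne0\}|}{2J-1}.$$

This equals $-1/(2J-1)$ if no $q_j$ vanishes at $u$, and it is at least $1/(2J-1)$ otherwise. Since $H>2J-1$, Lemmas 1, 3 and 4 show that a lifted inequality is violated if and only if some polynomial of the group has a zero in $U$.

Running the algorithm on all groups solves the orthogonal vectors problem in time $m^{2+\eta-\epsilon+o(1)}=O(m^{2-\epsilon/2})$. This allows for $O(\log m)$ repetitions of a randomized algorithm. The exponent does not depend on $c$, which contradicts the conjecture. □

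For $\gamma=1$ the theorem shows that the exponent of the routine of Klabjan and Nemhauser is optimal. For $\gamma<1$ it matches the bound $O(ns)$ of Proposition 1.

The violations in this proof are small, and a solver might be content to ignore them. The next theorem shows that this does not help.

**Theorem 2.** *Assume the hitting set conjecture, and let $0<\epsilon<1$. There is a $C$ such that no algorithm distinguishes the following two cases in time $O(n^{2-\epsilon})$ for $C$-bounded inputs.*

1. *Some simple lifted inequality has depth at least $1-1/n$ at the point.*
2. *The point satisfies all lifted inequalities.*

*Proof.* Apply Proposition 2 with $\eta=\epsilon/4$. Build one instance from the polynomials $1-q$, $q\in\mathcal Q$, with $\omega=2$. Then

$$\Gamma(u)=1-2\,|\{q\in\mathcal Q:q(u)=0\}|.$$

If every $u\in U$ is a zero of some $q$, then $\Gamma(u)\le-1$ for all $u$. By Lemmas 1, 3 and 4 we are in case 2.

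Otherwise $\Gamma(u)=1$ for some $u$. By (3) and Lemma 3, the inequality with seed $\delta(u)$ and $T=N$ has depth at least $(1-1/H)/(1+1/H)\ge1-1/n$.

Since $n=O(m^{1+\eta})$, algorithms as in the statement for every $C$ would solve the hitting set problem in time $O(m^{2-\epsilon/2})$ for every $c$. □

### 5.2 Arbitrary Valid Inequalities

A point that satisfies all lifted inequalities need not belong to $P$. Theorems 1 and 2 therefore leave room for a fast routine that uses other cuts.

We call a separation routine *dominating* if it either returns a valid inequality for $P$ that the given point violates or reports failure, and if it reports failure only when no simple lifted inequality is violated. To obtain a lower bound for all such routines, the point has to lie in $P$ itself whenever there is no hitting set. The orthogonal pairs will supply the integer solutions of which it is a convex combination.

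**Theorem 3.** *Assume the hitting set conjecture, and let $0<\epsilon<1$. There is a $C$ such that no algorithm distinguishes the following two cases in time $O(n^{2-\epsilon})$ for $C$-bounded inputs.*

1. *The point violates a simple lifted inequality.*
2. *The point belongs to $P$.*

*In particular, no dominating routine runs in time $O(n^{2-\epsilon})$ on these inputs.*

*Proof.* Apply Proposition 2 with $\eta=\epsilon/4$. For $u\in U$ let
$$h_u=m^2\sum_{i=1}^\ell(X_i-u_i)^2.$$
Besides the test arcs we use four kinds of arcs, which form $N_0$. Each arc $p\in N_0$ has a polynomial $z_p$.

| Kind of arc | Indexed by | Polynomial |
|---|---|---|
| monomial | $t\le D$ | $\mu_t$ |
| item | $q\in\mathcal Q$ | $q-1$ |
| correction | $u\in U$, $t\le D$ and a sign | $h_u\pm(\mu_t-\mu_t(u))$ |
| selector | $u\in U$ | $z_0-(mh_u-1)$ |

Here $z_0=Z\sum_t\mu_t$, where $Z$ is one more than the largest norm among the item polynomials, the correction polynomials and the polynomials $mh_u-1$. Thus $Z=O(m^5)$ and $n=O(m^{1+\eta})$. Let

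$$H=\max\{Dm^2,\ 2DZ+1,\ 4mn\},\qquad b=LE(z_0),\qquad a_p=LE(z_p)\quad(p\in N_0).$$

*Claim 1. All capacities lie in $(0,b]$.*

All the polynomials above have norm at most $H<M$. Such a polynomial $z$ has $E(z)>0$ if its coefficient of $\mu_D=X_1^2$ is positive. This is the case for the item polynomials, the correction polynomials and the polynomials $mh_u-1$. For each of these, $z_0-z$ has positive coefficients, so $0<E(z)<E(z_0)$. This settles the item, correction and selector arcs. The monomial and test arcs have capacities at most $LM^D\le b$, which proves Claim 1.

We define the saturated point $x^*$ as follows. It is 0 on the test arcs, $1/(2mn)$ on the selector arcs, and $1/(2n)$ on the item and correction arcs. Its values on the monomial arcs are uniquely determined by the polynomial identity

$$\sum_{p\in N_0}z_px_p=z_0. \tag{6}$$

The values on the other arcs sum to at most $1/2$, and their polynomials have coefficients in $(-Z,2Z)$. So the values on the monomial arcs lie in $[0,2Z]$, and $\sum_px_p^*\le H$. Since $E$ is linear, every solution of (6) that is zero on the test arcs satisfies $ax=b$. Hence $x^*$ belongs to $P_{LP}$ and Lemma 3 applies to it.

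*Claim 2. If some $u\in U$ is a zero of no $q\in\mathcal Q$, then $x^*$ violates a simple lifted inequality.*

We evaluate the polynomials at $u$.

- The monomials are positive, and $q(u)-1\ge0$ for every item.
- A correction polynomial of $u$ vanishes at $u$. A correction polynomial of $u'\ne u$ is positive at $u$, because $h_{u'}(u)\ge m^2>|\mu_t(u)-\mu_t(u')|$.
- All the values just listed are at most $z_0(u)$, because $z_0-z_p$ has nonnegative coefficients for these arcs.
- The selector polynomial of $u'\ne u$ has positive coefficients, and $mh_{u'}(u)\ge1$. So its value lies in $[0,z_0(u)]$.
- The selector polynomial of $u$ has the value $z_0(u)+1$.

Thus $\min\{z_p(u)^+,z_0(u)\}=z_p(u)$ for every arc except the selector of $u$, for which it equals $z_p(u)-1$. By (6), $\Gamma(u)=1/(2mn)>1/H$. Lemma 3 now proves Claim 2.

*Claim 3. If every $u\in U$ is a zero of some $q\in\mathcal Q$, then $x^*$ belongs to $P$.*

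Every nonnegative integer solution of (6) gives a saturated point of $S$. We use three types of such solutions.

First, let $x^0$ install $Z$ units on every monomial arc.

Second, for an item or correction arc $p$, let $x^p$ install one unit on $p$. On the monomial arcs it installs the coefficients of $z_0-z_p$, which are positive integers.

Third, let $u\in U$ and choose $q\in\mathcal Q$ with $q(u)=0$. Then $q=\sum_tq^{(t)}(\mu_t-\mu_t(u))$, and therefore

$$mh_u-q=(m-\|q\|)\,h_u+\sum_t|q^{(t)}|\,\Big(h_u-\operatorname{sign}(q^{(t)})\,(\mu_t-\mu_t(u))\Big).$$

The polynomial $h_u$ is itself the correction polynomial of $u$ with $t=1$, and $\|q\|\le m$. So the right-hand side is a sum of exactly $m$ correction polynomials of $u$. Let $x^u$ install these $m$ units, one unit on the item arc of $q$, and one unit on the selector arc of $u$. It solves (6), because

$$(mh_u-q)+(q-1)+(z_0-mh_u+1)=z_0 .$$

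Give each $x^u$ the weight $1/(2mn)$. The weighted sum agrees with $x^*$ on the selector arcs. It is at most $1/(2n)$ on each item arc, since $|U|\le m$. It is also at most $1/(2n)$ on each correction arc, since such an arc is used by only one $x^u$ and at most $m$ times.

For each item or correction arc $p$, give $x^p$ the weight that is still missing from $x_p^*$. The weights assigned so far sum to at most $1/2$, and we give the remaining weight to $x^0$. The resulting convex combination agrees with $x^*$ outside the monomial arcs. It satisfies (6), so it agrees with $x^*$ on the monomial arcs too. This proves Claim 3.

By Claims 2 and 3, algorithms as in the statement for every $C$ would solve the hitting set problem in time $O(m^{2-\epsilon/2})$ for every $c$. Finally, a dominating routine returns a cut in case 1 and reports failure in case 2, so it distinguishes the two cases. □

## 6 Extensions

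Consider the integer knapsack set $K=\{x\in\mathbb Z^n_+:ax\le b\}$. After division by $\lambda$, the inequality $\sum_pf(a_p)x_p\le f(b)$ becomes

$$\sum_{p\in N}\Big(\Big\lfloor\frac{a_p}\delta\Big\rfloor+\frac{(\{a_p/\delta\}-\rho)^+}{1-\rho}\Big)x_p\le\Big\lfloor\frac b\delta\Big\rfloor . \tag{7}$$

This is the mixed integer rounding inequality of $K$ with divisor $\delta$. The heuristic of Marchand and Wolsey (2001) tries as divisors the coefficients of the integer variables that lie strictly between their bounds. Our bounds apply to this step.

**Corollary 1.** *For every $0<\epsilon<1$, each of the following statements holds for some $C$, even when the $C$-bounded inputs are restricted to points $x^*$ with no integer coordinate.*

1. *Under the orthogonal vectors conjecture, no $O(n^{2-\epsilon})$ algorithm decides whether $x^*$ violates (7) for some $\delta\in\{a_1,\dots,a_n\}$.*
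2. *Under the hitting set conjecture, no $O(n^{2-\epsilon})$ algorithm distinguishes such points from points of $\operatorname{conv}(K)$.*

*Proof.* If $\delta$ divides $b$, then (7) is a multiple of $ax\le b$ and is not violated. Without the restriction on the coordinates, the statements therefore follow from Lemma 1, Theorem 1 with $\gamma=1$, and the proof of Theorem 3, in which all the integer solutions lie in $K$.

Let $Q$ be the common denominator of $x^*$ and let $\tau=1/(2Qb)$. Replace $x^*$ by $(1-\tau)x^*+\tau\mathbf 1/n$. The vector $\mathbf 1/n$ is the average of the unit vectors, so it lies in $\operatorname{conv}(K)$. Hence the replacement preserves both the satisfied inequalities and membership in $\operatorname{conv}(K)$.

A violated inequality $\sum_pf(a_p)x_p\le f(b)$ has integer coefficients, so it is violated by at least $1/Q$. It remains violated, because $(1-\tau)/Q>\tau f(b)$. Each coordinate moves by less than $1/Q$, and each integer coordinate does move. So no coordinate of the new point is an integer. □

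Theorem 3 also holds for the model with the finite bounds $x_p\le\lceil b/a_p\rceil$. All points in its proof satisfy these bounds. Each test arc is then a flow cover by itself, and (2) is its simple lifted flow cover inequality in the sense of Theorem 5 of Klabjan and Nemhauser (2002).

Two questions remain. Proposition 1 gives an exponent below 2 when $b\le n^C$ with $C<2$, while under the orthogonal vectors conjecture the best exponent tends to 2 as $C$ grows. We do not know whether it equals 2 for some fixed $C$. Our bounds also do not cover a routine that may spend quadratic or more time on the capacities once and then separates many points.

## References

Abboud, A., Vassilevska Williams, V. and Wang, J. 2016. Approximation and Fixed Parameter Subquadratic Algorithms for Radius and Diameter in Sparse Graphs. *Proceedings of SODA*, 377–391.

Atamtürk, A. 2002. On Capacitated Network Design Cut-Set Polyhedra. *Mathematical Programming*, **92**, 425–437.

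Banaszczyk, W. 1993. New Bounds in Some Transference Theorems in the Geometry of Numbers. *Mathematische Annalen*, **296**, 625–635.

Bayer-Fluckiger, E. 2006. Upper Bounds for Euclidean Minima of Algebraic Number Fields. *Journal of Number Theory*, **121**, 305–323.

Caprara, A. and Letchford, A. 2003. On the Separation of Split Cuts and Related Inequalities. *Mathematical Programming*, **94**, 279–294.

Chen, L. 2020. On the Hardness of Approximate and Exact (Bichromatic) Maximum Inner Product. *Theory of Computing*, **16**(4), 1–50.

Golod, E. and Shafarevich, I. 1964. On the Class Field Tower. *Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya*, **28**, 261–272.

Gu, Z., Nemhauser, G. and Savelsbergh, M. 1999. Lifted Flow Cover Inequalities for Mixed 0-1 Integer Programs. *Mathematical Programming*, **85**, 439–467.

Guruswami, V. 2003. Constructions of Codes from Number Fields. *IEEE Transactions on Information Theory*, **49**, 594–603.

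Klabjan, D. and Nemhauser, G. 2002. A Polyhedral Study of Integer Variable Upper Bounds. *Mathematics of Operations Research*, **27**, 711–739.

Klabjan, D., Nemhauser, G. and Tovey, C. 1998. The Complexity of Cover Inequality Separation. *Operations Research Letters*, **23**, 35–40.

Letchford, A. 2000. Separating a Superclass of Comb Inequalities in Planar Graphs. *Mathematics of Operations Research*, **25**, 443–454.

Marchand, H. and Wolsey, L. 2001. Aggregation and Mixed Integer Rounding to Solve MIPs. *Operations Research*, **49**, 363–371.

Padberg, M., Van Roy, T. and Wolsey, L. 1985. Valid Linear Inequalities for Fixed Charge Problems. *Operations Research*, **33**, 842–861.

Saha, B., Xu, Y. and Ye, C. 2026. Furthest Pair Requires Quadratic Time in Superconstant Dimension under SETH. Preprint. Cited from memory for attribution only; no result of it is used.

Tsfasman, M. and Vlăduţ, S. 2002. Infinite Global Fields and the Generalized Brauer–Siegel Theorem. *Moscow Mathematical Journal*, **2**, 329–402.

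Williams, R. 2005. A New Algorithm for Optimal 2-Constraint Satisfaction and Its Implications. *Theoretical Computer Science*, **348**, 357–365.

Williams, R. 2018. On the Difference Between Closest, Furthest, and Orthogonal Pairs: Nearly-Linear vs Barely-Subquadratic Complexity. *Proceedings of SODA*, 1207–1215.
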